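\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{framed}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sU}{\mathbb{U}}
\newcommand{\sW}{\hat{\mathbb{U}}}
\newcommand{\sL}{\mathbb{L}}
\newcommand{\sE}{\mathbb{E}}
\newcommand{\mU}{\mathbf{U}^\Omega}
\newcommand{\mV}{\mathbf{V}^\Omega}
\newcommand{\mZ}{\mathbf{Z}^\Omega}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\T}{\mathsf{T}}
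\newcommand{\Fr}{\mathrm{F}}
\newcommand{\dG}{d_{\mathbb{G}}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\area}{area}

\begin{document}

\title{A Short Proof of the Perturbation Bound for Subspace Estimation from Canonical Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the bound of Srivastava and Pimentel-Alarc\'on on the error of a subspace reconstructed from noisy canonical projections. The proof also removes a factor $\sqrt{2r}$ from their bound, where $r$ is the dimension of the subspace, and the constant that remains is optimal.
\end{abstract}

\section{Introduction}

This paper revisits the problem of recovering a subspace that is seen only a few coordinates at a time, and with noise. Fix $1\le r<m$, a subspace $\sU\subset\R^m$ of dimension $r$, and coordinate sets $\Omega_1,\dots,\Omega_N\subset\{1,\dots,m\}$. Restricting the vectors of $\sU$ to $\Omega_i$ gives its $i^{\rm th}$ \emph{canonical projection}. We suppose that each projection has dimension $r$, as it does when $\sU$ is in general position and $|\Omega_i|\ge r$, and we write $\mU_i\in\R^{|\Omega_i|\times r}$ for an arbitrary basis of it. The data are the matrices
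\begin{align}
\label{dataEq}
\mV_i \ = \ \mU_i+\mZ_i, \qquad i=1,\dots,N,
\end{align}
where the $\mZ_i$ are noise.

\begin{example}
\label{firstEx}
Let $\sU$ be the line through $(1,1,1)^\T$, with $\Omega_1=\{1,2\}$ and $\Omega_2=\{2,3\}$. Both projections have basis $(1,1)^\T$. In their place we might receive
\begin{align*}
\mV_1=\begin{bmatrix}0.9\\1\end{bmatrix},
\qquad
\mV_2=\begin{bmatrix}1\\1.1\end{bmatrix}.
\end{align*}
These two pieces fit together into the line through $(0.9,1,1.1)^\T$. The question is how far such a reconstruction can be from $\sU$.
\end{example}

We work under the hypotheses of Srivastava and Pimentel-Alarc\'on \cite{SP}:
\begin{itemize}
\setlength{\itemindent}{1em}
\item[\textbf{C1.}] $|\Omega_i|=r+1$ for all $i$.
\item[\textbf{C2.}] $N=m-r$.
\item[\textbf{C3.}] The union of any $\ell\ge1$ of the sets $\Omega_i$ has size at least $\ell+r$.
\item[\textbf{C4.}] The $\mZ_i$ are independent, have a density $\nu$, and have spectral norm at most $\epsilon$.
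\item[\textbf{C5.}] $\sigma(\mV_i)\ge\delta>0$ for all $i$, where $\sigma$ stands for the least singular value.
\end{itemize}

\textbf{In this paper} we study the same estimator as \cite{SP,PBN}. By \textbf{C1} and \textbf{C5}, the columns of $\mV_i$ span a hyperplane of $\R^{r+1}$. Take a unit normal $\vb^\Omega_i$ to it, and pad it with zeros outside $\Omega_i$ to get $\vb_i\in\R^m$. The estimator is
\begin{align*}
\sW \ = \ \ker\mB^\T, \qquad \mB=[\vb_1,\dots,\vb_N].
\end{align*}
With $\mP$ and $\hat\mP$ the orthogonal projectors onto $\sU$ and $\sW$, its error is the chordal distance
\begin{align*}
\dG(\sU,\sW) \ := \ \tfrac{1}{\sqrt2}\,\|\mP-\hat\mP\|_\Fr .
\end{align*}

\begin{framed}
\begin{theorem}
\label{mainThm}
Under \textbf{C1}--\textbf{C5}, almost surely $\sigma(\mB)>0$, $\dim\sW=r$, and
\begin{align}
\label{mainEq}
\dG(\sU,\sW) \ \le \ \frac{\epsilon\sqrt{m-r}}{\delta\,\sigma(\mB)} .
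\end{align}
\end{theorem}
\end{framed}

Theorem 1 of \cite{SP} is \eqref{mainEq} with the larger factor $\sqrt{2r(m-r)}$ in place of $\sqrt{m-r}$, so it follows at once. Section~\ref{proofSec} contains the whole proof. Section~\ref{orientationSec} shows that $\sqrt{m-r}$ cannot be lowered in general.

\begin{example}
In Example~\ref{firstEx} we may take $\epsilon=0.1$ and $\delta=\sqrt{1.81}$, and we find $\sigma(\mB)\approx0.711$. The error is about $0.081$. The right side of \eqref{mainEq} is about $0.148$, and the bound of \cite{SP} is about $0.209$.
\end{example}

\section{Motivation}

Jacobs \cite{Jacobs} used null spaces of observed submatrices to fit low-rank models to incomplete data. Pimentel-Alarc\'on, Boston and Nowak \cite{PBN} proved that, given \textbf{C1} and \textbf{C2}, exact projections identify almost every subspace precisely when \textbf{C3} holds. That theorem underlies many results in matrix and tensor completion, which are surveyed in \cite{SP}, and the bound of \cite{SP} is its counterpart for noisy data.

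The only earlier proof of the bound that we know is the original one. It builds a matrix $\mA$ from the normals of the noiseless projections and compares it with $\mB$, through three lemmas and three corollaries. It needs:
\begin{enumerate}
\item a perturbation theorem for orthogonal projectors \cite{LLC}, applied first to each projection and then to the pair $\mA,\mB$;
\item a passage from projectors to normals with matched signs, and back to projectors;
\item the identifiability theorem of \cite{PBN}, to know that $\mA$ and $\mB$ have equal rank and that $\sU=\ker\mA^\T$.
\end{enumerate}
The last ingredient is the heaviest, because all the columns of $\mA$ depend on the same subspace.

\begin{framed}
\noindent
Our proof uses none of the three, and never forms $\mA$. We substitute the vectors of $\sU$ into the observed equations $\mB^\T\vu=\mathbf{0}$ and check that they nearly solve them. The only rank we then need is that of $\mB$, which is easy to find because its columns come from independent observations.
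\end{framed}

The individual ideas have precedents. Bounding an angle by a residual divided by a singular value is the principle of the $\sin\Theta$ theorems \cite{DK,Wedin}. Lemma~\ref{areaLem} is a single-vector form of a standard estimate for perturbed column spaces; compare \cite[Theorem~2.1]{DI}. For generic matrices with prescribed zeros, the conclusion of Lemma~\ref{rankLem} is classical \cite{Edmonds,SZ}, and Tsakiris \cite{Tsakiris} connects it to canonical projections. Arguing through a minimal dependent set follows Edmonds's linear-algebraic approach to Hall's theorem \cite{Edmonds}, and is also the strategy of \cite{PBN}. Our contribution is the shorter route and the constant it yields. No result from these works is assumed in the proof.

\section{Proof}
\label{proofSec}

We first bound the residual of a vector of $\sU$ in one observed equation (Lemma~\ref{areaLem}). We then check that the equations are linearly independent (Lemma~\ref{rankLem}). Adding the squared residuals gives the theorem.

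The first step computes the area of a parallelogram in two ways.

\begin{lemma}[Residual of one equation]
\label{areaLem}
Let $\vu\in\sU$, and let $\vy$ be its restriction to $\Omega_i$. Then
\begin{align*}
|\langle\vb_i,\vu\rangle| \ \le \ \frac{\epsilon}{\delta}\,\|\vy\| \ \le \ \frac{\epsilon}{\delta}\,\|\vu\| .
\end{align*}
\end{lemma}

\begin{proof}
Write $\vy=\mU_i\vx$; we may assume $\vx\ne\mathbf{0}$. Put $\vv=\mV_i\vx$ and $\vz=\mZ_i\vx$, so that $\vv=\vy+\vz$ by \eqref{dataEq}. Since $\vb^\Omega_i$ is a unit vector orthogonal to $\vv$, the parallelogram spanned by $\vy$ and $\vv$ has height at least $|\langle\vb^\Omega_i,\vy\rangle|=|\langle\vb_i,\vu\rangle|$ over the base $\vv$. Shearing preserves area, so
\begin{align*}
\|\vv\|\,|\langle\vb_i,\vu\rangle| \le \area(\vy,\vv) = \area(\vy,\vz) \le \|\vy\|\,\|\vz\| .
\end{align*}
Now use $\|\vv\|\ge\delta\|\vx\|$ and $\|\vz\|\le\epsilon\|\vx\|$.
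\end{proof}

The second step serves only to exclude $\sigma(\mB)=0$, in which case \eqref{mainEq} would say nothing. It is the one place where randomness and \textbf{C3} are used.

\begin{lemma}[Independence of the equations]
\label{rankLem}
Almost surely, $\vb_1,\dots,\vb_N$ are linearly independent.
\end{lemma}

\begin{proof}
Let $\sE_i\subset\R^m$ consist of the vectors supported in $\Omega_i$. Fix $i$ and a set $S$ of other indices, and let $\sL=\spn\{\vb_j:j\in S\}$. We claim that almost surely
\begin{align}
\label{claimEq}
\vb_i\in\sL \quad\Longrightarrow\quad \sE_i\subset\sL .
\end{align}
Condition on the $\mV_j$ with $j\ne i$, which fixes $\sL$. If $\sE_i\not\subset\sL$, choose a vector orthogonal to $\sL$ whose restriction $\vw$ to $\Omega_i$ is nonzero. Then $\vb_i\in\sL$ forces $\vw\perp\vb^\Omega_i$, that is, $\det[\mV_i,\vw]=0$. This determinant is a nonzero polynomial in the entries of $\mV_i$, so by \textbf{C4} it vanishes with probability zero. Thus \eqref{claimEq} holds almost surely, simultaneously for the finitely many pairs $(i,S)$.

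Suppose now that $\ell$ of the columns form a minimal dependent set. Their span has dimension $\ell-1$. Each of them lies in the span of the others, so by \eqref{claimEq} their span contains all $\ell$ of the corresponding spaces $\sE_i$. By \textbf{C3} it has dimension at least $\ell+r$, a contradiction.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{mainThm})]
By Lemma~\ref{rankLem} and \textbf{C2}, almost surely $\sigma(\mB)>0$ and $\dim\sW=r$. Let $\mQ=\mI-\hat\mP$, the projector onto the column space of $\mB$. Since $\tr\mP=\tr\hat\mP=r$,
\begin{align*}
\dG(\sU,\sW)^2 = r-\tr(\mP\hat\mP) = \tr(\mP\mQ) = \|\mQ\mP\|_\Fr^2 .
\end{align*}
On that column space, $\mB^\T$ multiplies lengths by at least $\sigma(\mB)$. As $\mB^\T\mQ=\mB^\T$, this gives
\begin{align}
\label{residualEq}
\sigma(\mB)^2\,\|\mQ\mP\|_\Fr^2 \ \le \ \|\mB^\T\mP\|_\Fr^2 \ = \ \sum_{i=1}^{m-r}\|\mP\vb_i\|^2 .
\end{align}
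Finally, $\|\mP\vb_i\|$ is the maximum of $\langle\vb_i,\vu\rangle$ over unit vectors $\vu\in\sU$, so it is at most $\epsilon/\delta$ by Lemma~\ref{areaLem}.
\end{proof}

Apart from Lemma~\ref{rankLem}, the argument is deterministic. Hence \eqref{mainEq} holds for any noise of norm at most $\epsilon$, including zero noise, provided that \textbf{C1}, \textbf{C2} and \textbf{C5} hold and $\sigma(\mB)>0$.

\section{Subspace Orientation and Sampling}
\label{orientationSec}

This section, which the proof does not rely on, examines the factor $\sqrt{m-r}$ for two kinds of sampling.

\vspace{0.1cm}
\noindent\textbf{Large overlaps.} For every $m>r\ge1$, no smaller factor makes Theorem~\ref{mainThm} true. Let $\ve_1,\dots,\ve_m$ be the standard basis, and take
\begin{align*}
\sU=\spn\{\ve_1,\dots,\ve_r\}, \qquad \Omega_i=\{1,\dots,r,\,r+i\},
\end{align*}
for $i=1,\dots,N=m-r$, so that \textbf{C1}--\textbf{C3} hold. For $0<s<1$ and $c=\sqrt{1-s^2}$, let $\mU_i$ and $\mV_i$ be the restrictions to $\Omega_i$ of
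\begin{align*}
[c\ve_1,\ve_2,\dots,\ve_r]
\quad\text{and}\quad
[c\ve_1+s\ve_{r+i},\ve_2,\dots,\ve_r].
\end{align*}
Here $\epsilon=s$, $\delta=1$ and $\vb_i=c\ve_{r+i}-s\ve_1$. The last $N$ rows of $\mB$ form $c\mI$, so $\sigma(\mB)\ge c$. The estimator is spanned by $\ve_2,\dots,\ve_r$ and $c\ve_1+s\sum_i\ve_{r+i}$, whence
\begin{align*}
\dG(\sU,\sW) \ = \ \frac{s\sqrt N}{\sqrt{c^2+Ns^2}} .
\end{align*}
The ratio of the left side of \eqref{mainEq} to the right side is therefore at least $c/\sqrt{c^2+Ns^2}$, which tends to $1$ as $s\to0$.

The example survives the requirements of general position and random noise. Fix $s$, and move the basis $[c\ve_1,\ve_2,\dots,\ve_r]$ into general position by a perturbation of spectral norm at most $\eta$. The noise matrices above are all equal, so we may let $\nu$ be uniform on the spectral-norm ball of radius $\eta$ around them. For small $\eta$, \textbf{C4} and \textbf{C5} hold with $\epsilon=s+\eta$ and $\delta=1-2\eta$. By continuity, as $\eta\to0$ the ratio tends to its unperturbed value, uniformly over the noise.

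\vspace{0.1cm}
\noindent\textbf{Small overlaps.} Suppose instead that no coordinate belongs to more than $k$ of the sets $\Omega_i$. Squaring the first inequality of Lemma~\ref{areaLem} and summing over $i$ gives $\|\mB^\T\vu\|^2\le k(\epsilon/\delta)^2\|\vu\|^2$ for all $\vu\in\sU$. Applying this to the columns of $\mP$ in \eqref{residualEq}, and using $\|\mP\|_\Fr^2=r$, we get
\begin{align*}
\dG(\sU,\sW) \ \le \ \frac{\epsilon\sqrt{kr}}{\delta\,\sigma(\mB)} .
\end{align*}
For the sliding windows $\Omega_i=\{i,\dots,i+r\}$ we may take $k=r+1$, and the factor no longer depends on $m$.

\section{Conclusions}

The perturbation bound of \cite{SP} follows from the area of a parallelogram and a sum of squared residuals, without projector perturbation theory or the noiseless identifiability theorem. The same argument gives the best constant in a bound of this form. It leaves the term $\sigma(\mB)$ in place, and we have not addressed the question, raised in \cite{SP}, of finding bounds that avoid it.

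\end{document}
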